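# Weighted Model Averaging under the Polyak-Łojasiewicz Condition: Slow or Dictatorial

Claude

*Autonomous unpublished manuscript*

## Abstract

In divide-and-conquer learning, parties train separately and a server releases a weighted average of their models. Kang, Liu and Wang (2019) state that a differentially private method of this kind has excess empirical risk $\tilde O(p/(n\epsilon)^2)$ on smooth losses satisfying the Polyak-Łojasiewicz (PL) condition. We study how accurate any such average can be. For every large condition number $\kappa$, we construct a loss with $p=O(\log^2 n)$ parameters on which all data sizes, weights and independently randomized local learners obey a dichotomy, even with i.i.d. records. Either the excess risk is at least $n^{-O(1/\kappa)}$, or, for some data distribution, one party dictates a block of the released model. The second alternative is impossible if the parties are treated symmetrically, if their local models are accurate, or if the average is private at party level. In each case the optimal exponent is $\Theta(1/\kappa)$, and it is attained by early-stopped private gradient descent.

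## 1 Introduction

Organizations that cannot pool their records can still pool their models. Party $j$ trains a model $\theta^{(j)}$ on its $n_j$ records, and a server publishes $\sum_j w_j\theta^{(j)}$. This takes one message per party, and the server needs to know nothing about the loss.

Kang, Liu and Wang (2019) combine this protocol with gradient perturbation in a method called WD-DP. They choose $w_j=n_j/n$, where $n=\sum_j n_j$, to cope with uneven data sizes. They state the same excess risk bound for strongly convex losses and for non-convex PL losses. Their proof follows noisy gradient descent on the pooled objective, which corresponds to averaging after every step. Their algorithm averages only once. This leaves open what one average can achieve under the PL condition, with the best weights and the best local learners.

For convex losses, Jensen's inequality shows that averaging good models gives a good model. A PL objective can have a curved set of minimizers, so the parties must also agree on which minimizer to approach. One might hope that a common initialization, a tie-breaking rule or a bias correction would secure this agreement. We show that all such devices have the same limit.

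1. **A dichotomy (Theorem 2).** On one explicit family of losses, every averaging scheme with risk below $n^{-O(1/\kappa)}$ has a dictator. The local learners are unrestricted, and their outputs need not be good models.
2. **Lower bounds (Theorem 3).** Each of three common requirements excludes a dictator. In particular, two equally large parties may each hold an exact local minimizer, with pooled excess risk $O(1/n)$. However they choose these minimizers, their average has worst-case risk at least $n^{-O(1/\kappa)}$.
3. **A matching exponent (Theorem 1).** WD-DP with recalibrated noise and early stopping has risk $n^{-\Omega(1/\kappa)}$.

**Table 1: Results on averaging local models.**

| | Losses | Local learners | Result |
|---|---|---|---|
| Shamir et al. (2014) | Strongly convex | Exact minimizers | Can be no better than one party |
| Kang et al. (2019) | PL | Noisy gradient descent | $\tilde O(p/(n\epsilon)^2)$, argued for averaging at every step |
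| Spiridonoff et al. (2021) | PL, unique minimizer, $C^2$ near it | SGD | Asymptotic linear speed-up |
| Theorem 1 | PL | Noisy gradient descent | Risk at most $n^{-\Omega(1/\kappa)}$ |
| Theorem 2 | PL | Arbitrary | Risk at least $n^{-O(1/\kappa)}$, or a dictator |

Section 2 reviews earlier work. Section 3 defines the model and proves the upper bound. Section 4 proves the lower bounds, and Section 5 discusses their scope. The hard loss is constructed in Appendix A.

## 2 Related Work

We review averaging first, then non-convex empirical risk minimization (ERM), and then the sources of our techniques.

### 2.1 Distributed Setting

Zhang, Duchi and Wainwright (2013) analyzed one-shot averaging under local strong convexity and higher-order smoothness. Shamir, Srebro and Zhang (2014) gave a strongly convex example in which averaging does not improve on one machine. Arjevani and Shamir (2015) proved a related bound for all one-round protocols with short messages.

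McMahan et al. (2017) used size weights in federated learning, and observed that a common initialization helps when networks are averaged. Kirschte et al. (2022) studied private one-shot averaging of convex models. Tepavčević, Jakovetić and Savić (2026) found regimes in which size weights are not order-optimal.

The negative results above concern the failure to gain from other parties' data. In our lower bound, the average is polynomially worse than the models that enter it.

### 2.2 Non-convex ERM

Karimi, Nutini and Schmidt (2016) developed the PL condition as a substitute for strong convexity. Wang, Ye and Xu (2017) used it for centralized private ERM. Yue, Fang and Lin (2023) separated the two conditions by showing that PL objectives do not admit acceleration.

The closest positive result is that of Spiridonoff, Olshevsky and Paschalidis (2021). They proved asymptotic linear speed-up for one-shot averaging under the PL condition, assuming a unique minimizer and twice differentiability near it. Charles and Papailiopoulos (2018) studied stability under the PL condition. Nguyen-Cung and Nguyen (2026) showed that a particular choice among PL minimizers can be unstable. Our theorem allows every local rule, including rules that do not return minimizers.

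### 2.3 Sources of the Techniques

Our minimizers form a snowflake curve of the kind used in Assouad's (1983) embedding theorem. We represent it by random Fourier features (Rahimi and Recht 2007). A chain of coordinates with slowly decreasing amplitudes also appears in Yue et al. (2023).

The winding argument is in the spirit of topological social choice (Chichilnisky 1980). The step that produces a dictator is a vector analogue of the theorem of Friedgut, Kalai and Naor (2002). Jendrej, Oleszkiewicz and Wojtaszczyk (2015) extended that theorem to sums of independent real variables. We prove the version that we need.

## 3 Averaging Schemes and Gradient Perturbation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Norms are Euclidean, also on tensors, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For a data set $D$, let
$$L_D(\theta)=\frac1{|D|}\sum_{d\in D}\ell(\theta,d),\qquad L_D^*=\min_\theta L_D(\theta).$$

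### 3.1 Losses and Schemes

**Definition 1.** A loss $\ell$ on $\mathbb R^p$ belongs to $\mathcal L(\kappa,p)$ if each $\ell(\cdot,d)$ is 1-smooth and, for all $\theta$, all records $d,d'$ and all data sets $D$,
$$\|\nabla\ell(\theta,d)-\nabla\ell(\theta,d')\|\le1,\qquad \|\nabla L_D(\theta)\|^2\ge\frac2\kappa\big(L_D(\theta)-L_D^*\big),\qquad L_D(0)-L_D^*\le1 .$$

Kang et al. assume bounded gradients. On all of $\mathbb R^p$, this is incompatible with a non-constant PL objective (see Karimi, Nutini and Schmidt 2026). We therefore bound gradient differences, which is the only consequence their argument uses.

**Definition 2.** An *averaging scheme* consists of sizes $n_1,\dots,n_m$ with sum $n$, real weights $w_j$, and randomized maps $D_j\mapsto\theta^{(j)}\in\mathbb R^p$ that use independent coins. The maps may depend on the loss, on $j$, and on all sizes and weights. The output is $\theta^{(c)}=\sum_jw_j\theta^{(j)}$. With all records drawn i.i.d. from $P$, and $D$ the pooled data set, define
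$$\mathcal R=\sup_P\mathbb E\big[L_D(\theta^{(c)})-L_D^*\big],\qquad \mathcal R_{\rm loc}=\sup_P\sum_j\frac{n_j}n\,\mathbb E\big[L_{D_j}(\theta^{(j)})-L_{D_j}^*\big].$$

A fixed common initialization is allowed by this definition. Shared random seeds are treated in Remark 3.

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ differing in one record. It is DP *at party level* if this holds whenever $D,D'$ differ in one party's data set.

### 3.2 WD-DP with Early Stopping

Each party starts at $0$ and takes $T$ steps
$$\theta^{(j)}_{t+1}=\theta^{(j)}_t-\nabla L_{D_j}(\theta^{(j)}_t)-z^{(j)}_t,\qquad z_t^{(j)}\sim\mathcal N(0,\sigma_j^2I_p),\qquad \sigma_j^2=\frac{8T\ln(1/\delta)}{n_j^2\epsilon^2},$$
with independent noise. The server uses $w_j=n_j/n$. Unlike in the original method, the noise is calibrated to $n_j$.

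**Theorem 1.** *Let $\ell\in\mathcal L(\kappa,p)$, $\epsilon\le1$, $\delta\le1/2$, and suppose that $\zeta=mp\ln(1/\delta)/(n\epsilon^2)<1$. With $T=\lceil\kappa\ln(1/\zeta)/(2\kappa+1)\rceil$, the scheme is $(\epsilon,\delta)$-DP and*
$$\mathcal R+\mathcal R_{\rm loc}\lesssim\zeta^{1/(2\kappa+1)}.$$

*Proof.* A local gradient has sensitivity $1/n_j$. By Bun and Steinke (2016), $T$ such Gaussian steps are $(r+2\sqrt{r\ln(1/\delta)},\delta)$-DP with $r=T/(2n_j^2\sigma_j^2)$. This gives $(\epsilon,\delta)$-DP, since each record belongs to one party.

Let $\bar\theta_t$ be the deterministic trajectory from $0$ driven by the population gradient $\mathbb E_{d\sim P}\nabla\ell(\cdot,d)$. At $\bar\theta_t$, the noisy local gradient has mean squared error at most $1/n_j+p\sigma_j^2$. Each gradient step is 2-Lipschitz, so Minkowski's inequality gives
$$\mathbb E\|\theta_T^{(j)}-\bar\theta_T\|^2\le4^T(1/n_j+p\sigma_j^2).$$
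The weighted mean of these bounds is $O(T4^T\zeta)$. By convexity, it also bounds $\mathbb E\|\theta^{(c)}-\bar\theta_T\|^2$.

In the same way, noiseless gradient descent on $D$ ends within mean squared distance $4^T/n$ of $\bar\theta_T$. On $D_j$ the bound is $4^T/n_j$. By the PL condition, each of these noiseless runs has excess risk at most $e^{-T/\kappa}$ on its own data set. Every 1-smooth $f$ satisfies
$$f(\theta)-f^*\le2\big(f(\theta')-f^*\big)+\|\theta-\theta'\|^2 .$$
Hence $\mathcal R+\mathcal R_{\rm loc}\lesssim e^{-T/\kappa}+T4^T\zeta\le e^{-T/\kappa}+e^{2T}\zeta$. Substituting $T$ completes the proof. ∎

**Remark 1.** With equal sizes, party-level privacy costs an additional $O(p\kappa^2\ln(1/\delta)/(m\epsilon)^2)$. To see this, omit the gradient noise. Every local model then has norm at most $\sum_t\sqrt2(1-1/\kappa)^{t/2}\le3\kappa$, so the average has party-level sensitivity at most $6\kappa/m$. It suffices for each party to add Gaussian noise of variance $O(\kappa^2\ln(1/\delta)/(m\epsilon^2))$ to each coordinate of its final model.

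## 4 Theoretical Analysis over Arbitrary Local Learners

We first state the properties of the hard loss. We then prove the dichotomy and derive the risk bounds from it.

### 4.1 The Hard Loss

Let $e(t)=(\cos2\pi t,\sin2\pi t)$, let $|t|_\circ$ be the distance from $t$ to $\mathbb Z$, and let $\Pi(x)=(x,x\otimes x)$.

**Lemma 1.** *Let $0<\beta\le1/2$, let $K\ge1$ be an integer, and put $\rho=\beta4^{-\beta K}$. There are a continuous 1-periodic map $\psi$ from $\mathbb R$ to a unit sphere and a function $g\ge0$ on $\mathbb R^p$, with $p=O(K^2)$, as follows. The argument $\theta$ contains blocks $u\in\mathbb R^2$ and $v=(v_1,v_2)$. Let $\nabla'$ be the gradient in all blocks except $u$, and define*
$$\gamma_\varphi(z)=\tfrac1{\sqrt2}\,e(\varphi)\otimes\big(\psi(z-\varphi),\,e(z/2)\big),\qquad\Gamma_\varphi=\{\gamma_\varphi(z):z\in\mathbb R\}.$$

1. *If $\|\psi(t)-\psi(t')\|\le1/10$, then $|t-t'|_\circ\le2^{-K}$.*
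2. *The function $g$ is $O(1)$-smooth, and $g(0)\lesssim1$. For every $u$, its minimum over the other blocks is $0$.*
3. *Everywhere, $g+\|\nabla_ug\|^2\lesssim\beta^{-1}\|\nabla'g\|^2$.*
4. *For all $\theta$ and $\varphi$, $\ \operatorname{dist}^2\big(v/\sqrt\rho,\Pi(\Gamma_\varphi)\big)\lesssim g(\theta)/\rho+\|u-3e(\varphi)\|^2$.*

The proof is in Appendix A. The data will determine $\varphi$, and every good model must lie near the corresponding curve of unit vectors. By part 1, a slowly varying model must keep $z-\varphi$ almost constant. After a full turn of $\varphi$, such a model returns with the sign of $e(z/2)$ reversed. The output must therefore jump somewhere. The tensor square in $\Pi$ forces a single party to make that jump.

### 4.2 Accurate Schemes Have a Dictator

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for all $\kappa\ge C$ and $n\ge C$, the following exist:*

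- *a loss in $\mathcal L(\kappa,p)$ with four possible records and $p\le C\log^2n$;*
- *a set $I$ of coordinates;*
- *a number $\rho$ with $c\kappa^{-1}n^{-C/\kappa}\le\rho\le1$.*

*For every averaging scheme on this loss with $\mathcal R\le c\rho$, there are a distribution $P$ and a party $j$ such that the variances $V_i=\operatorname{Var}(w_i\theta^{(i)}_I)$ satisfy*
$$V_j\ge c\rho,\qquad\sum_{i\ne j}V_i\le\min\Big\{\frac{V_j}{100},\ C\Big(\mathcal R+\frac\rho n\Big)\Big\}.$$

We call party $j$ a *dictator*. Under $P$, the block $\theta^{(c)}_I$ fluctuates on the scale $\sqrt\rho$, while the combined contribution of all other parties is nearly constant.

*Proof.* Take records $d\in\{-6,6\}^2$ and set
$$\ell(\theta,d)=c_0\Big(\tfrac12\|u-d\|^2+g(\theta)\Big).$$
If $\bar d$ is the mean of $D$, Lemma 1(2) gives
$$L_D(\theta)-L_D^*=c_0\Big(\tfrac12\|u-\bar d\|^2+g(\theta)\Big).\tag{1}$$
We have $u-\bar d=\nabla_uL_D/c_0-\nabla_ug$ and $\nabla'L_D=c_0\nabla'g$. For a fixed $c_0$, Lemma 1(3) therefore gives $L_D-L_D^*\lesssim\beta^{-1}\|\nabla L_D\|^2$. Thus $\ell\in\mathcal L(\kappa,p)$ for a small absolute $c_0$ and $\beta=C_1/\kappa$, with $C_1$ a large absolute constant.

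Let $P_\varphi$ have independent coordinates and mean $3e(\varphi)$. Each coordinate takes each value with probability in $[1/4,3/4]$, so $\mathrm{KL}(P_\varphi\|P_{\varphi'})\lesssim(\varphi-\varphi')^2$. Put $\varphi_i=i/M$, where $M=O(\sqrt n)$ is a multiple of 4 and is at least 400. By Pinsker's inequality, we can choose $M$ so that
$$\mathrm{TV}\big(P_{\varphi_i}^{\,n},P_{\varphi_{i+1}}^{\,n}\big)\le1/2\quad\text{for all }i.\tag{2}$$
Take $K=\lceil\log_2M\rceil+1$. Then $p=O(\log^2n)$ and $\rho\gtrsim\beta n^{-\beta}$, as required.

Let $I$ be the block $v_1$. Write
$$(X_j,Z_j)=w_jv^{(j)}/\sqrt\rho,\qquad (X,Z)=\sum_j(X_j,Z_j).$$
The summands are independent. Lemma 1(4), equation (1) and $\operatorname{Var}\bar d\lesssim1/n$ give
$$\tau^2:=\max_i\ \mathbb E_{\varphi_i}\operatorname{dist}^2\big((X,Z),\Pi(\Gamma_{\varphi_i})\big)\lesssim\frac{\mathcal R}\rho+\frac1n.\tag{3}$$
By the choice of $c$ and $C$, we may make $\tau$ smaller than any given absolute constant. In particular $X$ has a finite second moment, and hence so does each independent summand $X_j$.

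**Step 1: the variance cannot always be small.** Let $b=10^{-3}$ and assume $\tau\le b$. We show that $\operatorname{Var}X\ge b^2$ under some $P_{\varphi_i}$.

Suppose not. Then $\mathbb E_{\varphi_i}X$ is within $2b$ of a point $q_i=\gamma_{\varphi_i}(z_i)$, so $\mathbb E_{\varphi_i}\|X-q_i\|\le3b$. The map $\gamma_\varphi(z)$ has period 1 in $\varphi$ and period 2 in $z$. We may therefore take $z_M\equiv z_0\pmod2$.

Under $P_{\varphi_i}$, the ball of radius $15b$ about $q_i$ contains $X$ with probability at least $4/5$. By (2), the corresponding ball about $q_{i+1}$ has probability at least $3/10$. The balls intersect, so $\|q_{i+1}-q_i\|\le30b$.

It follows that consecutive vectors $\big(\psi(z_i-\varphi_i),e(z_i/2)\big)$ are at distance at most $\sqrt2(30b+2\pi/M)<1/10$. By their second components, we can add even integers to the $z_i$ so that $|z_{i+1}-z_i|\le1/20$. Consecutive values of $z_i-\varphi_i$ then differ by less than $1/2$. By Lemma 1(1), they differ by at most $2^{-K}$. Summing over $i$ gives
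$$|z_M-z_0-1|\le M2^{-K}\le1/2 .$$
This is impossible because $z_M-z_0$ is even.

Fix from now on a distribution $P=P_{\varphi_i}$ with $W:=\operatorname{Var}X\ge b^2$. Put $W_j=\operatorname{Var}X_j=V_j/\rho$ and $W_J=\sum_{j\in J}W_j$.

**Step 2: the variance cannot be shared.** We show that every set $J$ of parties satisfies
$$W_JW_{J^c}\le640\,\tau^2.\tag{4}$$
Draw two independent copies of the messages of $J$, and two of the messages of $J^c$. Combining them gives four sums $(X^{rs},Z^{rs})$, $r,s\in\{0,1\}$, each distributed as $(X,Z)$. Let $\Sigma$ be the sum of their four distances to $\Pi(\Gamma_{\varphi_i})$. Then $\mathbb E\Sigma^2\le16\tau^2$.

The differences $A=X^{10}-X^{00}$ and $B=X^{01}-X^{00}$ are independent, with $\mathbb E\|A\|^2=2W_J$ and $\mathbb E\|B\|^2=2W_{J^c}$. The alternating sum of the $Z^{rs}$ is zero, so
$$\sum_{r,s}(-1)^{r+s}\big(X^{rs}\otimes X^{rs}-Z^{rs}\big)=A\otimes B+B\otimes A .$$
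The right side has norm at least $\|A\|\|B\|$. If $(x,z)$ is within distance $h\le1$ of $\Pi(q)$ for a unit vector $q$, then $\|x\otimes x-z\|\le4h$. Therefore $\|A\|\|B\|\le4\Sigma$ whenever $\Sigma\le1$.

Put $\bar A=\min\{\|A\|,2\}$ and $\bar B=\min\{\|B\|,2\}$. Then $\bar A\bar B\le4\Sigma$ always, and independence gives $\mathbb E\bar A^2\,\mathbb E\bar B^2\le256\tau^2$. Also $\|A\|\le2+\Sigma$, which implies $\|A\|\le\bar A+\Sigma$ and
$$W_J\le\mathbb E\bar A^2+16\tau^2.\tag{5}$$
The same bound holds for $J^c$ and $\bar B$. Multiplying the two bounds, and using $\bar A,\bar B\le2$ and $\tau\le1$, proves (4).

**Step 3: one party carries the variance.** Suppose that all $W_j\le2W/3$. Then some $J$ has $W/3\le W_J\le2W/3$: take one party in this range if there is one, and otherwise add parties one at a time. This contradicts (4) for small $\tau$.

So some party has $W_j>2W/3\ge2b^2/3$. Applying (4) with $J=\{j\}$ gives $W-W_j\lesssim\tau^2$. The theorem follows from (3). ∎

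### 4.3 Schemes without a Dictator

**Theorem 3.** *With the loss and $\rho$ of Theorem 2, and after adjusting the absolute constants, the following hold.*

1. *(Symmetry.) If each party has the same size, weight and learner as some other party, then $\mathcal R\ge c\rho$.*
2. *(Local accuracy.) If $w_j=n_j/n\le0.99$ for all $j$ and $m\le cn$, then $\mathcal R+\mathcal R_{\rm loc}\ge c\rho$.*
3. *(Party-level privacy.) If $\theta^{(c)}$ is $(1,\delta)$-DP at party level with $\delta\le c$, then $\mathcal R\ge c\rho$.*

*Proof.* In each case, suppose that the conclusion fails. Take the distribution $P=P_\varphi$, the dictator $j$ and the notation of the preceding proof.

(1) Some other party $i$ has $V_i=V_j>0$, contrary to Theorem 2.

(2) Let $Y_i=X_i/w_i$ and $\tau_i^2=\mathbb E\operatorname{dist}^2(Y_i,\Gamma_\varphi)$. Applying (1) to each $D_i$, together with Lemma 1(4), gives
$$\bar\tau^2:=\sum_iw_i\tau_i^2\lesssim\mathcal R_{\rm loc}/\rho+m/n .$$
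The curve $\Gamma_\varphi$ lies on the unit sphere. Using independence, and Jensen's inequality for the means $\mathbb EY_i$, we obtain
$$(1+\bar\tau)^2-(1-\tau)^2\ge\sum_iw_i\mathbb E\|Y_i\|^2-\mathbb E\|X\|^2\ge\sum_i(w_i-w_i^2)\operatorname{Var}Y_i\ge\frac W{99}.$$
For small $\tau$ and $\bar\tau$, this contradicts $W\ge b^2$.

(3) Let $O$ be the orthogonal projection onto the vectors of the form $e(\varphi)\otimes x$. It fixes $\Gamma_\varphi$ and annihilates $\Gamma_{\varphi+1/4}$. By (3) and Markov's inequality,
$$\mathbb P_\varphi\big[\|X-OX\|>\sqrt\tau\big]\le\tau,\qquad\mathbb P_{\varphi+1/4}\big[\|OX\|>\sqrt\tau\big]\le\tau .$$
In the second experiment, replace the data of party $j$ by a sample from $P_\varphi$. By privacy, the probability remains at most $3\tau+\delta$.

Let $A$ be the difference of two independent copies of $X_j$ under $P_\varphi$. Holding the other messages fixed expresses $A$ as a difference of two outputs, both in the first experiment and in the modified second one. Hence $\|A-OA\|$ and $\|OA\|$ are both at most $2\sqrt\tau$, except with probability $8\tau+2\delta$. Now (5) gives $W_j\lesssim\tau+\delta$, contrary to $W_j>2b^2/3$. ∎

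Fix $\kappa$ and let $n$ grow. Suppose that $m\le n^{1-\Omega(1)}$ and that $p$, $1/\epsilon$ and $\ln(1/\delta)$ are polylogarithmic in $n$, with $p\ge C\log^2n$. Theorems 1 and 3 then give the rate $n^{-\Theta(1/\kappa)}$ in cases 1 and 2. Remark 1 gives the same rate in case 3 for equal sizes and $m\ge n^{\Omega(1)}$. In these settings, no local learner improves the exponent of gradient descent by more than an absolute factor.

**Remark 2.** The dictatorial alternative does occur. By (1), an exact minimizer of $L_{D_j}$ has expected pooled excess risk $O(1/n_j)$. Giving all the weight to the largest party therefore achieves $O(1/\max_jn_j)$ on our loss. With exact local minimizers, size weights are polynomially worse than this choice in the regime above.

**Remark 3.** Suppose that the parties share a random seed, drawn after $P$ is chosen. Cases 1 and 2 apply to each value of the seed, and their proofs use only the $M=O(\sqrt n)$ distributions $P_{\varphi_i}$. Averaging over the seed and over $i$ gives the lower bound $c\rho/M\gtrsim\kappa^{-1}n^{-1/2-C/\kappa}$.

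Case 1 includes even splits and the two-group splits in the experiments of Kang et al. On these splits, the bound applies to their Algorithm 1 with any common step size, horizon, noise level and random initialization, whether the noise is shared or independent. For large $\kappa$, the rate $\tilde O(p/(n\epsilon)^2)$ thus fails for that algorithm on $\mathcal L(\kappa,p)$.

## 5 Conclusion and Discussion

Under the PL condition, a single average of independently trained models either has worst-case risk at least $n^{-O(1/\kappa)}$ or has a dictator. The obstruction is the need to agree on a minimizer. It is present with identically distributed data and with no privacy noise.

Our results concern averaging in parameter space. The hard loss is mean estimation plus a known regularizer, so a server allowed to post-process nonlinearly could solve it from the local means. The dictator is guaranteed for one distribution and one block of coordinates. The loss depends on $n$, and we prove no regularity beyond a Lipschitz gradient. We have not optimized the absolute constants, which are large, and the leading constant in the exponent remains undetermined.

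## References

- Arjevani, Y., and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Assouad, P. 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.
- Bun, M., and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Charles, Z., and Papailiopoulos, D. 2018. Stability and generalization of learning algorithms that converge to global optima. *ICML*.
- Chichilnisky, G. 1980. Social choice and the topology of spaces of preferences. *Adv. Math.* 37.
- Friedgut, E.; Kalai, G.; and Naor, A. 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- Jendrej, J.; Oleszkiewicz, K.; and Wojtaszczyk, J. O. 2015. On some extensions of the FKN theorem. *Theory of Computing* 11.
- Kang, Y.; Liu, Y.; and Wang, W. 2019. Weighted distributed differential privacy ERM: Convex and non-convex. arXiv:1910.10308.
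- Karimi, H.; Nutini, J.; and Schmidt, M. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- Karimi, H.; Nutini, J.; and Schmidt, M. 2026. The Polyak-Łojasiewicz paper: A 10-year retrospective. arXiv:2611.17745.
- Kirschte, M.; Meiser, S.; Ardalan, S.; and Mohammadi, E. 2022. Private blind model averaging: Distributed, non-interactive, and convergent. arXiv:2211.02003.
- McMahan, H. B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nguyen-Cung, T., and Nguyen, B. T. 2026. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.
- Rahimi, A., and Recht, B. 2007. Random features for large-scale kernel machines. *NeurIPS*.
- Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
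- Spiridonoff, A.; Olshevsky, A.; and Paschalidis, I. C. 2021. Communication-efficient SGD: From local SGD to one-shot averaging. *NeurIPS*.
- Tepavčević, P.; Jakovetić, D.; and Savić, M. 2026. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.
- Wang, D.; Ye, M.; and Xu, J. 2017. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*.
- Yue, P.; Fang, C.; and Lin, Z. 2023. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- Zhang, Y.; Duchi, J. C.; and Wainwright, M. J. 2013. Communication-efficient algorithms for statistical optimization. *JMLR* 14.

## A. Construction and Remaining Proofs

### A.1 Features

For $1\le k\le K$, we choose $N=O(K)$ frequencies $\omega_1,\dots,\omega_N\in\{1,\dots,2^k\}$ and set
$$\psi_k(t)=\frac1{\sqrt2}\Big(1,\frac{e(\omega_1t)}{\sqrt N},\dots,\frac{e(\omega_Nt)}{\sqrt N}\Big),\qquad f_k(t)=\frac1N\sum_l\sin^2(\pi\omega_lt).$$
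Then $\langle\psi_k(t),\psi_k(t')\rangle=1-f_k(t-t')\in[0,1]$. The frequencies can be chosen so that
$$\tfrac1{40}\min\{1,4^k|t|_\circ^2\}\le f_k(t)\le\pi^2\min\{1,4^k|t|_\circ^2\}.\tag{6}$$

The upper bound always holds. Take half of the frequencies equal to $2^k$, which gives the lower bound for $|t|_\circ\le2^{-k-1}$. Draw the other half uniformly and independently. For $|t|_\circ\ge2^{-k-1}$, summing a geometric series gives
$$|\mathbb E\cos2\pi\omega t|\le\big(2^k\sin(\pi2^{-k-1})\big)^{-1}\le1/\sqrt2,$$
so $\mathbb E\sin^2(\pi\omega t)>1/7$. By Hoeffding's inequality and a union bound, some choice has sample mean at least $1/10$ at all points of this range on a grid of spacing $2^{-k}/100$. The sample mean is $\pi2^k$-Lipschitz, so it is at least $1/20$ throughout the range. This proves (6).

Taking $\psi=\psi_K$ proves Lemma 1(1), because $\|\psi_K(t)-\psi_K(t')\|^2=2f_K(t-t')$.

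Let $\nu_k=\pi^2N^{-1}\sum_l\omega_l^2$. From (6) and $x^2-x^4/3\le\sin^2x\le x^2$,
$$\nu_k\ge4^k/40,\qquad0.96\,\nu_kt^2\le f_k(t)\le\nu_kt^2\quad\text{if }2^k|t|\le1/10.\tag{7}$$

### A.2 A Potential Minimized on a Long Curve

Put $a_k^2=\beta4^{-\beta k}$, so that $a_K^2=\rho$. Since $\beta\le1/2$,
$$\sum_{k\ge i}a_k^2\le a_i^2/\beta\le1,\qquad\sum_{k\le i}a_k^24^k\le2a_i^24^i,\qquad a_i^24^i\ge\beta.\tag{8}$$

A *node* consists of a position $t\in\mathbb R/\mathbb Z$ and a depth $h\in\{1,\dots,K\}$. Its vector is
$$\Phi(t,h)=\big(e(t),\,a_1\psi_1(t),\dots,a_h\psi_h(t),\,0,\dots,0\big).$$
Let $\mathcal Y$ be the convex hull of these vectors, which is compact. Each $y=(y_0,\dots,y_K)\in\mathcal Y$ equals $\mathbb E\,\Phi(\mathsf t,\mathsf h)$ for a finitely supported random node.

For $k\ge1$, put $x_k=y_k/a_k$ and let $\mu_k$ be $\sqrt2$ times the first coordinate of $x_k$. Then $\|x_k\|\le\mu_k=\mathbb P[\mathsf h\ge k]$. Set $\mu_{K+1}=1$.

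Let $\alpha$ be a sufficiently small absolute constant, and put $\Lambda=4/\alpha$ and $\Lambda_0=\Lambda/\alpha^2$. Fix a smooth, concave, nondecreasing function $\chi$ that equals $\Lambda r$ for $r\le2\alpha$ and is constant for $r\ge3\alpha$. Define
$$r_k=1-\|x_k\|^2+\alpha(1-\mu_{k+1}),$$
$$Q(z,y)=\Lambda_0\big(1-\langle y_0,e(z)\rangle\big)+\sum_{k=1}^Ka_k^2\big[\chi(r_k)-(1-\mu_k)\big].$$
Each level charges for the mass that reaches it. It gives a reward only when almost all the mass arrives there at nearly one position.

On $\mathcal Y$ we have $0\le1-\mu_k\le r_k\le2$ and $\chi(r_k)\ge4r_k$. Therefore
$$3r_k\le\chi(r_k)-(1-\mu_k)\le\min\{\Lambda r_k,12\}.\tag{9}$$
In particular $0\le Q\lesssim1$, and $Q(z,\Phi(z,K))=0$. The $k$-th summand involves only $y_k$ and $y_{k+1}$, and its Hessian is $O(1)$ because $a_k/a_{k+1}\le2$. Hence $\|\nabla^2Q\|\lesssim1$ on $\mathbb R\times\mathcal Y$.

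**Lemma 2.** *Let $\mathbf n$ be any vector in the normal cone of $\mathcal Y$ at $y$, and put $S^2=|\partial_zQ|^2+\|\nabla_yQ+\mathbf n\|^2$. Then $Q(z,y)\lesssim S^2/\beta$.*

*Proof.* Fix a random node representing $y$. Let $(t,h)$ be in its support, let $y'\in\mathcal Y$, and put $\Delta=y'-\Phi(t,h)$. This is a feasible direction at $y$, so $\langle\mathbf n,\Delta\rangle\le0$. With $\lambda_k=\chi'(r_k)\in[0,\Lambda]$, we get
$$S\|\Delta\|\ge\Lambda_0\langle\Delta y_0,e(z)\rangle+\sum_ka_k^2G_k,\qquad G_k=\lambda_k\big(2\langle x_k,\Delta x_k\rangle+\alpha\,\Delta\mu_{k+1}\big)-\Delta\mu_k.\tag{10}$$
Here $\Delta y_0$, $\Delta x_k$ and $\Delta\mu_k$ are the changes along $\Delta$. We always have $|G_k|\le3\Lambda$ and $\|\Delta\|\le3$.

Suppose first that some node has $|t-z|_\circ\ge\alpha$. Take $y'=\Phi(z,1)$. The right side of (10) is at least $8\Lambda_0\alpha^2-3\Lambda=5\Lambda$. Thus $S\gtrsim1$, and the lemma follows.

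Otherwise, regard all positions as real numbers in $(z-\alpha,z+\alpha)$. Let $s<2\alpha$ be their range and $\bar t$ their mean, and put $\hat y=y_0/\|y_0\|$. We have $\|y_0\|\ge1/2$, and the angle between $y_0$ and $e(z)$ is at most $2\pi\alpha$. Consequently $\|e(z)-\hat y\|\lesssim|\partial_zQ|\le S$, and (10) gives
$$\Lambda_0\langle\Delta y_0,\hat y\rangle+\sum_ka_k^2G_k\lesssim S\|\Delta\|.\tag{11}$$
Since $1-\|y_0\|\le2\pi^2s^2$, the first term of $Q$ is $O(s^2+S^2)$.

Let $k_0$ be the largest $k\le K$ with $\pi^24^ks^2\le\alpha$. For small $\alpha$, the value $k=1$ qualifies. Let $h_0$ be the least depth in the support, and put $i=\min\{k_0,h_0\}$.

Let $\mathsf t'$ be an independent copy of $\mathsf t$. For $k\le i$,
$$1-\|x_k\|^2=\mathbb Ef_k(\mathsf t-\mathsf t')\le\pi^24^ks^2\le\alpha,$$
so $\lambda_k=\Lambda$. Moreover, $r_k\le\pi^24^ks^2$ if $k<i$ or $k=i=K$. By (8) and (9),
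$$Q\lesssim S^2+\frac1\beta\begin{cases}a_i^2,&i<K,\\ a_K^24^Ks^2,&i=K.\end{cases}\tag{12}$$

**Case 1: $h_0\le k_0$ and $h_0<K$.** Take a node $(t,i)$ and $y'=\Phi(t,i+1)$. Then $\Delta y_0=0$ and $\|\Delta\|=a_{i+1}$. We have $G_i=\Lambda\alpha=4$ and $G_{i+1}\ge-1$, and all other $G_k$ vanish. By (11), $S\gtrsim a_i$, and (12) finishes this case.

**Case 2: all remaining situations.** Now $i=k_0$. If $k_0<K$, maximality gives $4^{k_0}s^2\gtrsim1$. By (12), it therefore suffices to prove
$$S^2\gtrsim a_{k_0}^24^{k_0}s^2.\tag{13}$$
We may assume $s>0$. Choose a node $(t,h)$ with $|t-\bar t|\ge s/2$. Let $q_1\le q_3$ be lower and upper quartiles of $\mathsf t$, and put $t^*=(q_1+q_3)/2$.

If positions are measured from the leftmost one, then $\bar t\ge\frac34q_1+\frac14(q_3-q_1)$, so $t^*-\bar t\le q_3/4\le s/4$. The symmetric argument gives the opposite bound. Hence
$$|t^*-\bar t|\le s/4,\qquad|t-t^*|\ge s/4 .$$

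We claim that, with $c_1=1/1280$, every level with $\lambda_k>0$ satisfies
$$\langle x_k,\psi_k(t^*)-\psi_k(t)\rangle\ge c_1\min\{4^ks^2,1/100\}.\tag{14}$$
At such a level, $\mu_k\ge\|x_k\|^2>1-3\alpha$.

If $2^ks\le1/10$, then by (7) the left side of (14) equals
$$\mathbb E\big[(f_k(t-\mathsf t)-f_k(t^*-\mathsf t))\mathbf 1_{\mathsf h\ge k}\big]\ge\nu_k\big[(t-\bar t)^2-(t^*-\bar t)^2-(0.04+3\alpha)s^2\big]\ge\frac{\nu_ks^2}8 .$$
This proves (14) at these levels. The same calculation with the single frequency 1 gives
$$\langle\hat y,e(t^*)-e(t)\rangle\gtrsim s^2.\tag{15}$$

If $2^ks>1/10$, we use $\mathbb Ef_k(\mathsf t-\mathsf t')\le1-\|x_k\|^2<3\alpha$. Given $\mathsf t$, the event $|\mathsf t-\mathsf t'|\ge|\mathsf t-t^*|$ has probability at least $1/4$, because $q_1\le t^*\le q_3$. So (6) gives $\mathbb Ef_k(\mathsf t-t^*)\le480\pi^2\alpha$. It follows that $\langle x_k,\psi_k(t^*)\rangle\ge1-5000\alpha$, and hence $\|x_k-\psi_k(t^*)\|\le100\sqrt\alpha$. The left side of (14) is then at least
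$$f_k(t-t^*)-200\sqrt\alpha\ge\frac1{64000}-200\sqrt\alpha\ge\frac{c_1}{100}$$
for small $\alpha$. This proves the claim.

Let $k_1$ be the largest $k\le h$ with $2^ks\le1/10$. Then $k_1\ge k_0$. Also $4^{k_1}\lesssim4^{k_0}$, since either $k_0=K$ or $4^{k_0}s^2\gtrsim1$. Put $\vartheta=c_1/200$, require $\alpha\le c_1/400$, and take
$$y'=(1-\vartheta)\,\Phi(t^*,h)+\vartheta\,\Phi(t^*,k_1).$$
There are three kinds of levels.

- **$k\le k_1$.** Here $\Delta\mu_k=0$. Also $\Delta\mu_{k+1}=0$ unless $k=k_1<h$, in which case $c_14^ks^2>c_1/400\ge\alpha$. By (14), $G_k\ge\lambda_kc_14^ks^2$.
- **$k_1<k\le h$.** Here $\Delta\mu_k=-\vartheta$. If $\lambda_k>0$, then (14) gives $2\langle x_k,\Delta x_k\rangle\ge2(c_1/100-\vartheta)\ge\alpha$. So $G_k\ge\vartheta$, whether or not $\lambda_k$ vanishes.
- **$k>h$.** Here $G_k=0$.

Set
$$\Omega=s^2+a_{k_0}^24^{k_0}s^2+\sum_{k_1<k\le h}a_k^2 .$$
By (15) and $\lambda_{k_0}=\Lambda$, the left side of (11) is $\gtrsim\Omega$. By (6) and (8), $\|\Delta\|^2\lesssim\Omega$. Hence $S^2\gtrsim\Omega$, which proves (13). ∎

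### A.3 Proof of Lemma 1, Parts 2–4

**Coupling to $u$ and $v$.** Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth map $U$ from $\mathbb R^2$ to the unit disc with $U(u)=u/\|u\|$ for $\|u\|\ge1$. Let $\theta=(u,z,y,v)$ and
$$\mathcal C=\mathbb R^2\times\mathbb R\times\mathcal Y\times\{v:\|v\|\le2a_K\}.$$
Define
$$\xi=\tfrac1{\sqrt2}\,U(u)\otimes\big(x_K,e(z/2)\big),\qquad R=\|v-a_K\Pi(\xi)\|^2 .$$
Let $H$ be $R$ plus the function obtained from $Q$ by replacing $e(z)$ with $e(z)\overline{U(u)}$. If $\|u\|\ge1$ and $U(u)=e(\varphi)$, then $H=Q(z-\varphi,y)+R$. The total dimension is $O(KN+N^2)=O(K^2)$.

On $\mathcal C$, the map $a_K\Pi(\xi)$ has first derivative $O(1)$ and second derivative $O(1/a_K)$, and $\sqrt R\le4a_K$. Thus on $\mathcal C$,
$$0\le H\lesssim1,\qquad\|\nabla^2H\|\lesssim1,\qquad\|\nabla R\|\lesssim\sqrt R .$$

Suppose that $\|u\|>1$, and let $\mathbf n$ be normal to $\mathcal C$ at $\theta$. Its $u$ and $z$ components are zero. The point $a_K\Pi(\xi)$ lies in the ball that constrains $v$, so $\|\nabla_vH+\mathbf n_v\|\ge2\sqrt R$. Hence $\|\nabla R\|$ is $O(\|\nabla'H+\mathbf n\|)$, and so is the quantity $S$ of Lemma 2. Since $\|\nabla_uH\|\lesssim|\partial_zQ|+\sqrt R$, Lemma 2 gives
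$$H+\|\nabla_uH\|^2\lesssim\beta^{-1}\|\nabla'H+\mathbf n\|^2.\tag{16}$$

**Smoothing.** Fix a smooth function $B(u)$ that vanishes for $\|u\|\ge2$ and has $B^2>\sup_{\mathcal C}H$ for $\|u\|\le1$. It can be chosen independently of $\beta$ and $K$. Put $F=H-B^2$, and let $L_0\ge1$ be an absolute bound for $\|\nabla^2F\|$ on $\mathcal C$. Define the Moreau envelope
$$g(\theta)=\min_{\theta'\in\mathcal C}\ \big\{F_+(\theta')+L_0\|\theta-\theta'\|^2\big\},\qquad F_+=\max\{F,0\}.$$

*Part 2.* The function $\Psi=F_++L_0\|\cdot\|^2$, extended by $+\infty$ outside $\mathcal C$, is $L_0$-strongly convex. Its conjugate $\Psi^*$ is therefore convex and $1/L_0$-smooth. Since $g(\theta)=L_0\|\theta\|^2-\Psi^*(2L_0\theta)$, the function $g$ is $2L_0$-smooth. The set $\mathcal C$ contains a point of norm $O(1)$, so $g(0)\lesssim1$.

If $\|u\|\le1$, then $F_+$ vanishes at every point of $\mathcal C$ with this $u$. If $\|u\|>1$ and $U(u)=e(\varphi)$, it vanishes at $y=\Phi(z-\varphi,K)$, $v=a_K\Pi(\xi)$. At all these points $g=0$.

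*Part 3.* Let $\theta'$ attain the minimum that defines $g(\theta)$. The optimality condition gives
$$\nabla g(\theta)=2L_0(\theta-\theta')=\lambda\nabla F(\theta')+\mathbf n,\qquad g(\theta)=F_+(\theta')+\frac{\|\nabla g(\theta)\|^2}{4L_0}.$$
Here $\mathbf n$ is normal to $\mathcal C$ at $\theta'$, and $\lambda\in[0,1]$. Moreover $\lambda=1$ if $F(\theta')>0$, and $\lambda=0$ if $F(\theta')<0$.

If $\lambda=0$, then $F_+(\theta')=0$ and $\nabla_ug=0$, so the claim holds. If $\lambda>0$, then $B^2\le H$ at $\theta'$. This forces $\|u'\|>1$ and $\|\nabla(B^2)\|^2\lesssim H$. Also $F_+\le\lambda^2H$. Applying (16) with the normal vector $\mathbf n/\lambda$ gives
$$F_+(\theta')+\|\nabla_ug\|^2\lesssim\lambda^2\big(H+\|\nabla_uH\|^2\big)\lesssim\beta^{-1}\|\nabla'g\|^2 .$$
Together with the formula for $g(\theta)$, this proves part 3.

*Part 4.* We have $F_+(\theta')+\|\theta-\theta'\|^2\le g(\theta)$ and $\rho\le1$. It therefore suffices to prove the inequality at points of $\mathcal C$, with $F_+$ in place of $g$. At such points the distance is at most 4, so we may assume $\|u-3e(\varphi)\|<1$.

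Then $B(u)=0$, and $U(u)=e(\varphi')$ with $|\varphi'-\varphi|\lesssim\|u-3e(\varphi)\|$. Thus $F_+=Q(z-\varphi',y)+R$. Since the feature inner products are nonnegative,
$$\mathbb E\|x_K-\psi_K(\mathsf t)\|^2\le1-\|x_K\|^2\le r_K .$$
The first term of $Q$ is at least $8\Lambda_0\,\mathbb E|\mathsf t-z+\varphi'|_\circ^2$. By (9), some position $t$ in the support therefore satisfies
$$\|x_K-\psi_K(t)\|^2+|t-z+\varphi'|_\circ^2\lesssim Q/\rho .$$
Let $z^*$ be a point of $t+\varphi+\mathbb Z$ nearest to $z$. Then
$$\|\xi-\gamma_\varphi(z^*)\|^2\lesssim Q/\rho+\|u-3e(\varphi)\|^2 .$$
Finally, $\Pi$ is 3-Lipschitz on the unit ball, and $\|v/\sqrt\rho-\Pi(\xi)\|^2=R/\rho$. This proves part 4. ∎
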